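# A short proof of how kernel models balance relational generalization and memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that compares items must often follow a general ordering while remembering the comparisons that violate it. Cheng and Lippl recently determined exactly how kernel ridge regression does this on transitive inference with exceptions. Their derivation solves for one coefficient per training pair, imports an explicit tridiagonal inverse and the solution of the task without an exception, and simplifies the result case by case. Can the ranks be obtained directly? We show that the predictions follow from one condition: each item's rank is proportional to the summed errors of its comparisons. On this task the condition is a three-term recurrence, in which the exception leaves a single number to be determined. This proves the full theorem in about a page, without inverting a matrix or using any earlier result about the task. It also extends the theorem's decomposition into ranking and memorization to any number of exceptions.

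## 1 Introduction

Ordered relations let a learner get far with little data. Having seen that $A$ beats $B$ and $B$ beats $C$, it can guess that $A$ beats $C$. But real competitions contain upsets, and a learner that records one may distort the ordering it uses everywhere else.

Cheng and Lippl [1] made this tension precise by adding one contradictory premise to transitive inference (TI). Their main theorem gives every prediction of kernel ridge regression on the resulting task, for every exchangeable representation. Unseen pairs are decided by an explicit ranking system, and training pairs by a weighted average of that system and the label.

The conclusion concerns items, but its proof works with training pairs, and much of the effort goes into converting from one to the other. Here we work with items from the start. We make three contributions:

1. We reduce the regression problem to one equation per item, for any antisymmetric dataset. A single calculation covers all training and test pairs.
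2. We solve these equations on TI with exceptions, recovering the formulas of [1] exactly and for all parameter values.
3. We identify the emergent ranks with a known method for ranking from paired comparisons.

Overall, the argument needs only the first-order condition for a convex quadratic and the addition formulas for $\sinh$ and $\cosh$. The complete proof is in Appendix A.

## 2 Related Work

**Kernel models of transitive inference.** Lippl et al. [2] characterized exchangeable kernel models on standard TI and found the ranks $r^{\mathrm{TI}}$ below. The task with an exception and the theorem we reprove are due to Cheng and Lippl [1] (see also the earlier abstract [3]). The only previous proof we know is in Appendix E of [1]; it relies on [2] and on the tridiagonal inverse of Hu and O'Connell [4]. We keep three ideas from [1]: splitting the kernel into constant, item and conjunction terms (their "four-hot" encoding), using antisymmetric dual coefficients, and treating the exception as a perturbation of TI.

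**Ranking from paired comparisons.** The equation we obtain for the ranks is well known in another setting. Up to scale, it defines Chebotarev's generalized row sums [5], which are ridge estimates of item strengths [6, Section 4.5]. It also defines the regularized SpringRank scores of De Bacco, Larremore and Moore [7, Eq. (5)]. What we add is the reduction of the kernel model to this equation and the resulting proof.

**Difference equations.** Our way of solving the equation is classical. Joining two homogeneous solutions at a point is the usual construction of a Green's function [8, Chapter 1] (see [9] for graphs), and the last step is a scalar form of the Sherman–Morrison update [10]. We carry out both steps in full.

## 3 Setup

### 3.1 Task Setup

There are $n$ items $I_1,\dots,I_n$, and $x_{j,k}$ denotes the input presenting the ordered pair $(I_j,I_k)$. We identify a dataset $\mathcal D$ with its set of index pairs $(j,k)$, each carrying one label $y_{j,k}\in\{-1,1\}$. The premise $I_j>I_k$ contributes both $(j,k)$ and $(k,j)$, with $y_{j,k}=1$ and $y_{k,j}=-1$. A dataset built from such premises is *antisymmetric*.

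**Transitive inference with exceptions** has the premises $I_j>I_{j+1}$ for $1\le j<n$, together with $I_p>I_q$, where $1\le q<p\le n$ and $p-q\ge2$. We allow $q=1$ and $p=n$.

### 3.2 Model Setup

Let $\phi$ be a feature map into a real Hilbert space, with kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$. It is *exchangeable* if $K(x_{j,k},x_{j',k'})$ equals $\kappa_s$, $\kappa_o$ or $\kappa_d$ according as both, exactly one or neither of $j=j'$ and $k=k'$ hold. For $c>0$, the model is $f=f_{w^*}$, where $f_w(x)=\langle w,\phi(x)\rangle$ and $w^*$ minimizes

$$
L(w)=\sum_{(j,k)\in\mathcal D}\bigl(f_w(x_{j,k})-y_{j,k}\bigr)^2+\tfrac1c\|w\|^2 .
$$

As in [1], the parameters are

$$
\delta:=\kappa_s-\kappa_d>0,\qquad \alpha:=1-\frac{2(\kappa_o-\kappa_d)}{\delta}\in[0,1],\qquad \tilde c:=c\,\delta .
$$

(The main text of [1] prints $\tilde c=c/\delta$, while its proof uses $c\delta$. The latter is the correct convention, since replacing $(\phi,c)$ by $(s\phi,c/s^2)$ leaves $f$ unchanged.)

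Writing $[\,\cdot\,]$ for an indicator, we can collect the three kernel values in one formula:

$$
K(x_{j,k},x_{j',k'})=\kappa_d+\delta\,\frac{1-\alpha}{2}\bigl([j=j']+[k=k']\bigr)+\delta\alpha\,[j=j'][k=k'].\tag{1}
$$

## 4 Theoretical Results

### 4.1 Main Theorem

We state the theorem in its detailed form.

**Theorem 1 (Cheng and Lippl [1]).** *Let $m:=\alpha/(\alpha+\tilde c^{-1})$. An exchangeable kernel model trained on TI with exceptions satisfies*

$$
f(x_{j,k})=\begin{cases}r_j-r_k,&(j,k)\notin\mathcal D,\\[2pt] m\,y_{j,k}+(1-m)(r_j-r_k),&(j,k)\in\mathcal D.\end{cases}\tag{2}
$$

*If $\alpha=1$, then $r=0$. If $\alpha<1$, then $r=r^{\mathrm{TI}}+r^{\mathrm{pert}}$, where*

$$
r_j^{\mathrm{TI}}:=\frac{\sinh\bigl((\frac{n+1}{2}-j)\lambda\bigr)}{\sinh(\frac{n+1}{2}\lambda)-\sinh(\frac{n-1}{2}\lambda)},\qquad \lambda:=\operatorname{arccosh}\frac{1+\tilde c^{-1}}{1-\alpha},\tag{3}
$$

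$$
r_j^{\mathrm{pert}}:=\frac{(1-r_p^{\mathrm{TI}}+r_q^{\mathrm{TI}})(\tilde D_{jp}-\tilde D_{jq})}{\sinh(\lambda)\sinh(n\lambda)-2\sinh(\frac{q-p}{2}\lambda)\,G},\tag{4}
$$

*and*

$$
\begin{aligned}
\tilde D_{jk}&:=\cosh\bigl((\min(j,k)-\tfrac12)\lambda\bigr)\cosh\bigl((n-\max(j,k)+\tfrac12)\lambda\bigr),\\
G&:=\cosh\bigl((q-\tfrac12)\lambda\bigr)\sinh\bigl((n-\tfrac{p+q-1}{2})\lambda\bigr)+\cosh\bigl((n-p+\tfrac12)\lambda\bigr)\sinh\bigl(\tfrac{p+q-1}{2}\lambda\bigr).
\end{aligned}
$$

**Balanced ranking systems.** Given any $r\in\mathbb R^n$, record its errors as

$$
e_{jk}:=y_{j,k}-(r_j-r_k)\ \text{ for }(j,k)\in\mathcal D,\qquad e_{jk}:=0\ \text{ otherwise}.
$$

Put $\beta:=\alpha+\tilde c^{-1}>0$, so that $m=\alpha/\beta$. We call $r$ *balanced* if

$$
r_j=\frac{1-\alpha}{2\beta}\sum_{k=1}^n e_{jk}\qquad(1\le j\le n).\tag{5}
$$

**Lemma 2.** *On any antisymmetric dataset, if $r$ is balanced, then an exchangeable kernel model satisfies (2).*

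**Proof sketch.** Using the rescaled errors of a balanced $r$ as dual coefficients makes the gradient of $L$ vanish, which gives the lemma. On TI with exceptions, (5) is a three-term recurrence with opposite source terms at $p$ and $q$. The sequence $r^{\mathrm{TI}}$ solves it without the sources, and $j\mapsto\tilde D_{jk}$ is the response to a source at $k$. Only the strength of the sources remains, and it satisfies one linear equation. Appendix A gives every step.

### 4.2 The Extreme Cases

The proof of Lemma 2 never divides by $\alpha$ or $1-\alpha$, so it includes both fully compositional ($\alpha=0$) and fully conjunctive ($\alpha=1$) representations.

For $\alpha>0$, the argument also covers minimum-norm interpolation. Set $\tilde c^{-1}=0$, so that $m=1$. The vector $w$ built in Appendix A.1 then fits every label and lies in the span of the training features, so it is the interpolant of least norm. The rest of the proof is unchanged.

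### 4.3 A Mechanical Explanation of the Ranking System

For $\alpha<1$, condition (5) says that the gradient of

$$
E(r)=\sum_{\text{premises }I_j>I_k}(r_j-r_k-1)^2+\mu\|r\|_2^2,\qquad \mu:=\frac{2(\alpha+\tilde c^{-1})}{1-\alpha},
$$

vanishes. This is twice the regularized SpringRank energy [7]: each premise is a spring of rest length one, and a spring of stiffness $\mu$ ties each item to zero. Since $E$ is a strictly convex quadratic, exactly one balanced $r$ exists. Lemma 2 therefore gives the following.

**Corollary 3.** *For $\alpha<1$, equation (2) holds on every antisymmetric dataset, with $r$ the minimizer of $E$.*

Thus, however many exceptions there are, representation and regularization affect test predictions only through $\mu$.

As an example, take $n=5$, $p=4$, $q=2$ and $\mu=1$. Solving (5) gives $r=\frac19(4,-1,0,1,-4)$, in agreement with (3) and (4). The ranks increase along the intransitive loop, as described in [1].

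### 4.4 Comparison with the Original Proof

| Step | Proof in [1] | Proof here |
|---|---|---|
| Form of the predictions | Four blocks of dual equations, then five cases of input pairs | One evaluation of (1) |
| Training pairs | A further derivation | The same evaluation |
| Ranks without the exception | Quoted from [2, Lemma S1.4] | Checked by substitution |
| The function $\tilde D$ | Inverse quoted from [4], then mixed differences simplified in three cases | Checked by substitution |
| Strength of the perturbation | Eliminated from coupled dual equations | One scalar equation |

The main saving concerns $\tilde D$. In [1] it emerges only after a matrix inverse has been differenced in both indices. In terms of items, it is a multiple of the Green's function itself.

## 5 Discussion

We have derived the theorem of Cheng and Lippl from a balance between each item's rank and its errors. The proof separates the roles of the model and the task. Exchangeability and antisymmetry produce the mixture of ranking and memorization, while the chain of premises produces the hyperbolic functions. Other relational tasks can therefore be studied by minimizing $E$ on a different comparison graph. Like the original theorem, the argument requires squared loss and a fixed exchangeable kernel, and it does not address feature learning.

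## Appendix A Proof of the main theorem

### A.1 Balanced ranks determine the predictions

We first prove Lemma 2. Let $r$ be balanced, and set

$$
w:=\frac1{\delta\beta}\sum_{(j,k)\in\mathcal D}e_{jk}\,\phi(x_{j,k}).
$$

The matrix $(e_{jk})$ is antisymmetric, so its entries sum to zero and each column sum is minus the corresponding row sum. Hence (1) and (5) give, for every pair $(j,k)$,

$$
f_w(x_{j,k})=\frac{1-\alpha}{2\beta}\Bigl(\sum_{l}e_{jl}+\sum_{l}e_{lk}\Bigr)+\frac{\alpha}{\beta}\,e_{jk}=r_j-r_k+m\,e_{jk}.
$$

This is the right-hand side of (2). On $\mathcal D$, it implies $y_{j,k}-f_w(x_{j,k})=(1-m)e_{jk}=e_{jk}/(c\delta\beta)$, and so

$$
\tfrac12\nabla L(w)=\frac wc-\sum_{(j,k)\in\mathcal D}\frac{e_{jk}}{c\delta\beta}\,\phi(x_{j,k})=0 .
$$

Since $L$ is strictly convex, $w=w^*$. This proves Lemma 2.

It remains to show that the ranks in Theorem 1 are balanced. For $\alpha=1$, condition (5) reads $r=0$, and we are done. From now on $\alpha<1$, so $\lambda>0$.

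### A.2 Balance as a recurrence

By the definition of $\lambda$, condition (5) is $(2\cosh\lambda-2)\,r_j=\sum_k e_{jk}$. The errors on training pairs are

$$
e_{j,j-1}=r_{j-1}-r_j-1,\qquad e_{j,j+1}=r_{j+1}-r_j+1,\qquad e_{pq}=-e_{qp}=1-r_p+r_q .
$$

The first is absent for $j=1$ and the second for $j=n$. Both missing expressions equal zero if $r$ is extended to the indices $0$ and $n+1$ so that

$$
r_0-r_1=r_n-r_{n+1}=1.\tag{6}
$$

For a sequence $z_0,\dots,z_{n+1}$, write $(Tz)_j:=2\cosh(\lambda)z_j-z_{j-1}-z_{j+1}$. It thus suffices to find a sequence satisfying (6) and

$$
(Tr)_j=(1-r_p+r_q)\bigl([j=p]-[j=q]\bigr)\qquad(1\le j\le n).\tag{7}
$$

### A.3 Solving the recurrence

By the addition formulas, $T$ annihilates $j\mapsto\sinh(a\pm j\lambda)$ and $j\mapsto\cosh(a\pm j\lambda)$ for every $a$. We read the formulas for $r_j^{\mathrm{TI}}$ and $\tilde D_{jk}$ as applying to $0\le j\le n+1$.

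**The rule.** In particular, $Tr^{\mathrm{TI}}=0$. Substituting $j=0,1,n,n+1$ in (3) shows that $r^{\mathrm{TI}}$ satisfies (6).

**A source at one item.** Let $u_j:=\cosh((j-\frac12)\lambda)$ and $v_j:=\cosh((n-j+\frac12)\lambda)$. Then $Tu=Tv=0$, $u_0=u_1$ and $v_n=v_{n+1}$.

Fix $1\le k\le n$. The sequence $z_j:=\tilde D_{jk}$ equals $u_jv_k$ for $j\le k$ and $u_kv_j$ for $j\ge k$. Therefore $z_0=z_1$, $z_n=z_{n+1}$, and $(Tz)_j=0$ for $j\ne k$. At $j=k$, we use $2\cosh(\lambda)u_k-u_{k-1}=u_{k+1}$. With $a=(k-\frac12)\lambda$ and $b=n\lambda-a$, this gives

$$
\begin{aligned}
(Tz)_k=u_{k+1}v_k-u_kv_{k+1}&=\cosh(a+\lambda)\cosh b-\cosh a\cosh(b-\lambda)\\
&=\sinh(\lambda)\,(\sinh a\cosh b+\cosh a\sinh b)\\
&=\sinh(\lambda)\sinh(n\lambda)=:W .
\end{aligned}
$$

**The exception.** Put $g_j:=\tilde D_{jp}-\tilde D_{jq}$. By the last two paragraphs, for any $t\in\mathbb R$ the sequence $r:=r^{\mathrm{TI}}+tg$ satisfies (6) and

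$$
(Tr)_j=tW\bigl([j=p]-[j=q]\bigr).
$$

So (7) holds when $tW=1-r_p+r_q$, that is, when

$$
t\,(W+g_p-g_q)=1-r_p^{\mathrm{TI}}+r_q^{\mathrm{TI}}.\tag{8}
$$

Finally, applying $\cosh A-\cosh B=2\sinh\frac{A+B}{2}\sinh\frac{A-B}{2}$ to each of the two differences below gives

$$
g_p-g_q=u_q(v_q-v_p)+v_p(u_p-u_q)=2\sinh\bigl(\tfrac{p-q}{2}\lambda\bigr)\,G .
$$

Thus $W+g_p-g_q$ is the denominator in (4), and it is positive because $W>0$, $G>0$ and $p>q$. Solving (8) for $t$ gives $tg=r^{\mathrm{pert}}$. Hence $r^{\mathrm{TI}}+r^{\mathrm{pert}}$ is balanced, and Lemma 2 yields Theorem 1. $\qquad\blacksquare$
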